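# A short convergence proof for a smoothed penalty-based algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the convergence theorem of Rocha, Costa and Fernandes for their coercive smoothed penalty algorithm. For a feasible problem with continuous data on a box, and with subproblems solved to global accuracy $\varepsilon^{(k)}$, every accumulation point of the iterates is a feasible $\varepsilon$-global minimizer, where $\varepsilon=\lim\varepsilon^{(k)}$. We observe that the smoothed penalty dominates a quadratic penalty whose coefficient diverges whether or not the penalty weight is ever increased. Feasibility and optimality then follow from one chain of inequalities, without any case analysis on the weights. The same chain gives a geometric bound on the constraint violation. We also include a direct form of the classical convergence argument for elitist stochastic subproblem solvers, assuming a uniform lower bound on the probability of sampling a nearly optimal point.

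**Keywords** Global optimization · Smoothed penalty · Quadratic penalty · Convergence

## 1 Introduction

The purpose of this paper is to simplify the convergence analysis of a smoothed penalty method for the constrained global optimization problem

$$
\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i=1,\dots,p. \tag{1}
$$

Here $\Omega\subset\mathbb R^n$ is a compact box, the functions $f,g_1,\dots,g_p$ are continuous, and a feasible point is assumed to exist. No convexity, differentiability or constraint qualification is required.

Rocha, Costa and Fernandes [1], building on [2,3], proposed an algorithm for (1) with a penalty weight $\tau$ and a smoothing parameter $\mu$. Their central result is that accumulation points are feasible and $\varepsilon$-globally optimal [1, Theorems 1 and 2]. The proof follows Birgin, Floudas and Martínez [4]. It treats feasibility and optimality separately, and divides each according to whether the weights stay bounded. Of the four resulting cases, the longest is feasibility for unbounded weights, which is proved by contradiction after separating the constraints into two groups. The same division into cases appears in the recent analysis of an augmented Lagrangian method in [5, Theorems 3.3 and 3.5].

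General frameworks are also available. Smoothing approximations of exact penalties are studied in [6,7]. Dolgopolik's universal convergence theorem [8, Theorem 1 and Remark 3] yields approximate optimality for a wide class of methods. It takes convergence of the infeasibility measure to zero as a hypothesis, so that part must still be proved for each method.

Our contribution is the observation that the algorithm of [1] needs neither the four cases nor a general framework. Its penalty term is at least $\tau/(2\mu)$ times the squared constraint violation, and at most $p\tau\mu$ at feasible points. The algorithm drives the first coefficient to infinity and the second to zero, whichever branch of its update rule is taken. The theorem follows from a single comparison with a feasible point.

That comparison is the classical argument for the quadratic penalty [9, Section 4.2]; see also [5, Lemma 3.1(ii)]. Bounding a smoothed penalty by a standard one is also an established device [10]. What we add is the particular bound that makes the classical argument apply here. No result from the literature is used in our proofs.

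Section 2 describes the penalty and the algorithm, proves the theorem and derives two consequences. Section 3 deals with stochastic solvers for the subproblems, and Section 4 concludes.

## 2 Penalty Method

Let $\mathscr F=\{x\in\Omega: g_i(x)\le0,\ i=1,\dots,p\}$ and $f^*=\min_{\mathscr F}f$. We write $t^+=\max\{0,t\}$ and $g^+(x)=(g_1(x)^+,\dots,g_p(x)^+)$, and we use the Euclidean norm.

**Definition 1** ($\varepsilon$-global minimizer) A point $x^*$ is an $\varepsilon$-global minimizer of (1) if $x^*\in\mathscr F$ and $f(x^*)\le f^*+\varepsilon$.

### 2.1 Smoothed penalty function

The penalty of [1] is built from

$$
P(t)=\begin{cases}1+\tanh t, & t\le 0,\\ 1+\sinh t, & t>0.\end{cases}
$$

At iteration $k$, the function to be minimized over $\Omega$ is

$$
\phi^k(x)=f(x)+\tau^{(k)}\mu^{(k)}\sum_{i=1}^p P\!\left(\frac{g_i(x)}{\mu^{(k)}}\right). \tag{2}
$$

The convergence theorem needs only the following information about $P$.

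**Property 1** $P(t)\ge\frac12(t^+)^2$ for all $t$, and $P(t)\le1$ for $t\le0$.

*Proof* For $t\le0$ we have $-1<\tanh t\le0$. For $t>0$,

$$
P(t)\ge e^{-t}+\sinh t=\cosh t\ge \tfrac12t^2. \tag{3}
$$

□

### 2.2 The penalty-based algorithm

We recall Algorithm 2.1 of [1]. Its stopping test only truncates the sequence of iterates, so we omit it.

> **Algorithm 1**
>
> Choose $x^{(0)}\in\Omega$, $\tau^{(1)}\ge1$, $0<\mu^{(1)}\le1$ and $\varepsilon^{(1)}>\varepsilon_{\min}>0$. Choose $\gamma_\tau>1$, $0<\gamma_\mu<1/\gamma_\tau$ and $\gamma_g,\gamma_\varepsilon\in(0,1)$. For $k=1,2,\dots$:
>
> 1. Find $x^{(k)}\in\Omega$ such that $\phi^k(x^{(k)})\le\phi^k(x)+\varepsilon^{(k)}$ for all $x\in\Omega$.
> 2. Set $\mu^{(k+1)}=\gamma_\mu\mu^{(k)}$.
> 3. If $\|g^+(x^{(k)})\|\le\gamma_g\|g^+(x^{(k-1)})\|$, set $\tau^{(k+1)}=\tau^{(k)}$ and $\varepsilon^{(k+1)}=\max\{\varepsilon_{\min},\gamma_\varepsilon\varepsilon^{(k)}\}$. Otherwise set $\tau^{(k+1)}=\gamma_\tau\tau^{(k)}$ and $\varepsilon^{(k+1)}=\varepsilon^{(k)}$.

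Each iteration multiplies $\tau/\mu$ by at least $1/\gamma_\mu>1$, and multiplies $\tau\mu$ by at most $\gamma_\tau\gamma_\mu<1$. The tolerances are positive and nonincreasing. Hence

$$
\tau^{(k)}/\mu^{(k)}\to\infty,\qquad \tau^{(k)}\mu^{(k)}\to0,\qquad \varepsilon^{(k)}\to\varepsilon, \tag{4}
$$

where the last limit defines $\varepsilon$, as in [1].

### 2.3 Convergence of the penalty algorithm

The next statement comprises Theorems 1 and 2 of [1].

**Theorem 1** *Every accumulation point $x^*$ of a sequence generated by Algorithm 1 is feasible and is an $\varepsilon$-global minimizer of problem* (1).

*Proof* Let $z\in\mathscr F$ satisfy $f(z)=f^*$. The lower bound in Property 1, Step 1, and the upper bound in Property 1 give, in that order,

$$
f(x^{(k)})+\frac{\tau^{(k)}}{2\mu^{(k)}}\|g^+(x^{(k)})\|^2
\;\le\;\phi^k(x^{(k)})
\;\le\;\phi^k(z)+\varepsilon^{(k)}
\;\le\; f^*+p\,\tau^{(k)}\mu^{(k)}+\varepsilon^{(k)}. \tag{5}
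$$

Along a subsequence converging to $x^*\in\Omega$, the value $f(x^{(k)})$ tends to $f(x^*)$, and the right-hand side tends to $f^*+\varepsilon$ by (4). The quadratic term is nonnegative, so $f(x^*)\le f^*+\varepsilon$. By (5), that term is also bounded along the subsequence, while its coefficient tends to infinity. Thus $g^+(x^*)=0$ by continuity. □

*Remark 1* The proof uses Steps 2 and 3 only through (4). Theorem 1 therefore holds for any positive parameters satisfying (4), including a constant weight $\tau$ with $\mu^{(k)}\to0$. In particular, the norm chosen in Step 3 is irrelevant.

### 2.4 Error bounds and the limiting tolerance

The proof of the convergence theorem is complete. We now draw two further conclusions from (5). The first applies to every iterate, and so also to a run that is stopped after finitely many iterations.

**Corollary 1** *Let $C=f^*-\min_\Omega f+p\,\tau^{(1)}\mu^{(1)}+\varepsilon^{(1)}$. For all $k\ge1$ and all $i$,*

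$$
f(x^{(k)})\le f^*+\varepsilon^{(k)}+p\,\tau^{(1)}\mu^{(1)}(\gamma_\tau\gamma_\mu)^{k-1},
\qquad
g_i(x^{(k)})\le\mu^{(k)}\log\frac{2C}{\mu^{(k)}}.
$$

*In particular, $\|g^+(x^{(k)})\|=O(k\gamma_\mu^k)$.*

*Proof* The first bound follows from (5), since $\tau^{(k)}\mu^{(k)}\le\tau^{(1)}\mu^{(1)}(\gamma_\tau\gamma_\mu)^{k-1}$.

For the second, put $t=g_i(x^{(k)})/\mu^{(k)}$. If $t\le0$, the bound holds because $C\ge\mu^{(k)}$. If $t>0$, then $P(t)\ge\cosh t\ge e^t/2$ by (3). Using $P\ge0$, $\tau^{(k)}\ge1$ and (5), we obtain

$$
\tfrac12\mu^{(k)}e^t\le\phi^k(x^{(k)})-f(x^{(k)})\le C.
$$

Taking logarithms gives the bound. The last assertion follows from $\mu^{(k)}=\mu^{(1)}\gamma_\mu^{k-1}$. □

The tolerance is reduced only when the test in Step 3 succeeds, so its limit may exceed $\varepsilon_{\min}$. The second conclusion is a condition that prevents this. It holds for the values $\gamma_\mu=0.25$ and $\gamma_g=0.5$ used in [1].

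**Corollary 2** *If $\gamma_\mu<\gamma_g$, then $\varepsilon^{(k)}=\varepsilon_{\min}$ for all large $k$. Every accumulation point is then an $\varepsilon_{\min}$-global minimizer of* (1).

*Proof* Let $v_k=\|g^+(x^{(k)})\|$. If the test failed for every $k\ge K$, we would have $v_K>0$ and $v_k\ge\gamma_g^{k-K}v_K$ for $k\ge K$. This is incompatible with $v_k=O(k\gamma_\mu^k)$. So the test succeeds infinitely often, and finitely many successes bring the tolerance down to $\varepsilon_{\min}$. Now apply Theorem 1. □

*Remark 2* The conclusion of Corollary 2 can fail whenever $\gamma_g\le\gamma_\mu$. Take $\Omega=[0,1]$, $f(x)=x$, $p=1$ and $g_1(x)=\min\{x,1-x\}$, so that $\mathscr F=\{0,1\}$ and $f^*=0$. Let $\tau^{(1)}=\mu^{(1)}=1$, $\varepsilon^{(1)}=3$, $\varepsilon_{\min}<1/2$, $x^{(0)}=1$ and

$$
x^{(k)}=1-\mu^{(k)}s_k,\qquad s_k=\frac{k}{2k+2}\quad(k\ge1).
$$

Then $v_0=0$ and $v_k=\mu^{(k)}s_k$. As $s_k$ is positive and strictly increasing, the test always fails and $\varepsilon^{(k)}=3$ for all $k$. The points satisfy Step 1, because $\phi^k\ge0$ on $\Omega$ and $\phi^k(x^{(k)})\le2+\sinh(1/2)<3$. They converge to $1$, and $f(1)>f^*+\varepsilon_{\min}$.

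## 3 Solving the bound constrained subproblems

Theorem 1 does not depend on how Step 1 is carried out. A separate part of [1] (Theorems 3–5) studies the artificial fish swarm algorithm as a solver for this step, using Markov kernels and results of Rudolph [11]. That analysis rests on elitist selection and on a lower bound for the probability of sampling a good point. For completeness we derive its conclusion directly from these two properties. The argument is the classical one for random search [11,12].

Fix $k$ and $\delta>0$, and let $M_\delta=\{x\in\Omega:\phi^k(x)\le\min_\Omega\phi^k+\delta\}$. At inner iteration $t\ge0$, each of $m$ current points in $\Omega$ produces a random trial point in $\Omega$. The trial point replaces it if its value of $\phi^k$ is no larger. Let $D^{(t)}$ be the smallest value of $\phi^k$ in the current population minus $\min_\Omega\phi^k$.

**Theorem 2** *Suppose there is $\lambda\in(0,1)$ such that, for every $t$ and whenever $D^{(t)}>\delta$, the conditional probability given the past that some trial point lies in $M_\delta$ is at least $\lambda$. Then, for any initial distribution,*

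$$
\mathbf P[D^{(t)}>\delta]\le(1-\lambda)^t
\qquad\text{and}\qquad
\sum_{t\ge0}\mathbf P[D^{(t)}>\delta]\le\frac1\lambda .
$$

*Proof* By the selection rule, $D^{(t+1)}>\delta$ requires that $D^{(t)}>\delta$ and that all trial points miss $M_\delta$. Hence $\mathbf P[D^{(t+1)}>\delta]\le(1-\lambda)\mathbf P[D^{(t)}>\delta]$. Iterate and sum. □

With $\delta=\varepsilon^{(k)}$, a point satisfying Step 1 is almost surely found in finitely many inner iterations. If the hypothesis holds for every $\delta>0$, with $\lambda$ depending on $\delta$, then $D^{(t)}$ converges completely to zero. This is the conclusion of [1, Theorem 5].

*Remark 3* The sampling hypothesis is the bound invoked at the end of the proof of [1, Theorem 4]. It holds for every $\delta$ if $\Omega$ has positive volume and one trial point always has conditional density at least a fixed $c>0$ on $\Omega$. Indeed, $M_\delta$ contains a nonempty relatively open subset of $\Omega$, so it has positive volume. The movement rules of the fish swarm are not specified in [1], and we do not claim to verify the hypothesis for a particular implementation.

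## 4 Conclusions

For feasible continuous problems on a box, the convergence theorem of [1] reduces to the bound $1+\sinh t\ge t^2/2$ for $t>0$ and one comparison with a feasible point. The decrease of the smoothing parameter already enforces feasibility in the limit, so there is no need to ask whether the penalty weights are bounded. The same comparison shows that the constraint violation is $O(k\gamma_\mu^k)$, and that the limiting accuracy is $\varepsilon_{\min}$ when $\gamma_\mu<\gamma_g$.
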